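# Optimal Consumption with Reference to a Spending Maximum That Is Eventually Forgotten

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies infinite-horizon consumption and investment in a Black–Scholes market when the reference is the spending maximum over a rolling window. The window has a fixed finite length, or utility is averaged over any law of finite lengths. The state is then infinite dimensional. For the gain–loss utility $u(c)-\lambda u(h)$, with $0<\lambda<1$ and $u$ satisfying the usual conditions of the Merton problem, the problem is solved exactly. Optimal consumption is a max–min functional of the path of state prices, built from one curve that does not depend on $u$. This curve is the unique solution of a supercooled Stefan problem required to blow up at age zero. A comparison with this solution shows that every optimal consumption process has finite variation, for a class of nonseparable utilities that are smooth up to zero consumption. The class contains the exponential utility of Deng, Li, Pham and Yu. The Brownian fluctuations that consumption displays under permanent memory thus disappear under any finite memory, however long.

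## 1 Introduction

In the problem of Merton [18], consumption is a smooth function of wealth and inherits its Brownian fluctuations. Observed consumption is much smoother, and this has motivated preferences that depend on past spending. Linear habit formation, as in Constantinides [3], lowers the volatility of consumption without removing it. Dybvig [9] removes it by forbidding any decline. Choi et al. [2] remove it by charging for every change, so that a Brownian path has infinite cost.

Another line of research compares consumption with its past maximum. Guasoni et al. [10] use a ratio, and Deng et al. [7] use the exponential utility of a difference, with nonnegative consumption. Li et al. [16] and Liang et al. [17] add loss aversion and a drawdown constraint, respectively. Kim and Wong [14] recently showed that the rule for raising the peak in [7, 10] is myopic, and they obtained the optimal rule for a general class of utilities. In all these models the peak is remembered forever. Spending below it has no effect on future references, so it obeys a static first order condition and is again a diffusion.

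It is more plausible that a household compares itself with its best recent years. A period of restraint then has a purpose, since an old peak expires if it is not renewed. But one must now record when each spending level was last exceeded, and the two-dimensional HJB equation of [7] is no longer available. We know of no earlier exact solution of a consumption problem with a rolling maximum.

We work in the market of [7], with any positive discount rate and any law of finite memory lengths. There are three main results.

1. The decision whether to exceed one given level is governed by a curve $b$, a function of the time since that level was last exceeded. This curve is the unique solution of a supercooled Stefan problem with a blow-up condition (Theorem 3.1).
2. For the utility $u(c)-\lambda u(h)$, under the conditions (G) on $u$ stated below, the curve $b$ gives the optimal consumption, wealth and portfolio (Theorem 3.2 and Corollary 3.3).
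3. Let the utility be $C^1$ up to zero consumption, increasing and concave in consumption, and decreasing in the peak. Let a higher peak never lower marginal utility, and assume a mild growth condition. Then every optimal plan has finite variation (Theorem 3.4). For the utility of [7], the optimal plan exists, is unique and has this property (Corollary 3.5).

The third result requires no constraint or cost on adjustment, and Brownian plans can have finite utility. The mechanism is the blow-up. The curve $b$ falls so fast at age zero that a Brownian path started on it stays above it for a positive time. Once the investor gives up a spending level, she therefore does not return to it immediately.

Section 2 sets up the model and Section 3 states the results. Section 4 examines short and long memories. The proofs are in Section 5, apart from one existence argument in Appendix A.

## 2 Market Model and Problem Formulation

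Let $\mathbb F$ be the augmented filtration of a Brownian motion $W$. The interest rate is $r>0$, and the stock follows $dS_t=S_t(\mu\,dt+\sigma\,dW_t)$ with $\sigma>0$ and $\kappa:=(\mu-r)/\sigma>0$. The discount rate is $\rho>0$. Put
$$M_t:=e^{-(r+\kappa^2/2)t-\kappa W_t},\qquad \xi_t:=e^{\rho t}M_t .$$
Let $r_1>1$ and $r_2<0$ be the roots of $\frac{\kappa^2}{2}z(z-1)+(\rho-r)z-\rho=0$.

A *plan* is a nonnegative progressive process $c$ with locally essentially bounded paths. Plans that agree $dt\otimes d\mathbb P$-a.e. are identified. Every plan is extended to $s<0$ by the same deterministic history, which is nonnegative, bounded and lower semicontinuous.

With the amount $\pi_t$ in the stock, wealth satisfies
$$dX_t=\big(rX_t+\pi_t(\mu-r)-c_t\big)dt+\sigma\pi_t\,dW_t,\qquad X_0=x>0 .$$
A plan is *admissible* if some portfolio keeps $X\ge0$. As in Cox and Huang [4], this is equivalent to
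$$K(c):=\mathbb E\int_0^\infty M_tc_t\,dt\le x .$$

Let $\nu$ be a probability measure on $(0,\infty)$, the law of the memory length. Put $F(\theta):=\nu((0,\theta])$, so that $F(0)=0$ and $F(\infty)=1$. The investor maximizes
$$J(c):=\mathbb E\int_0^\infty e^{-\rho t}\int U(c_t,H^w_t)\,\nu(dw)\,dt,\qquad H^w_t:=\operatorname*{ess\,sup}_{t-w\le s\le t}c_s .$$
We set $J(c)=-\infty$ if the negative part is not integrable. An admissible plan is *optimal* if it maximizes $J$ and its value is finite. The basic example is a window of fixed length, $\nu=\delta_T$. The model of [7] is the excluded case $T=\infty$.

The *age* of a level $a$ is $\Theta_t(a):=\inf\{w>0:H^w_t>a\}\in[0,\infty]$. Then $H^w_t>a$ if and only if $w>\Theta_t(a)$, so
$$\nu\{w:H^w_t>a\}=1-F(\Theta_t(a)).\tag{2.1}$$
By Lebesgue's density theorem, for almost every $s$ the value $c_s$ is at most the essential supremum of $c$ over any nondegenerate interval containing $s$. We use this fact without further mention.

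## 3 Main Results

### 3.1 The problem for one spending level

Fix $\lambda\in(0,1)$, and consider for the moment $U(c,h)=u(c)-\lambda u(h)$. Let $y$ be a multiplier for the budget. By (2.1), and up to a constant, the Lagrangian is formally an integral over levels $a$, with weight $u'(a)$, of the flows
$$\Big(1-\frac{y\xi_t}{u'(a)}\Big)\mathbf 1_{\{c_t>a\}}+\lambda F(\Theta_t(a)).$$
Each flow depends only on the set of times at which its own level is exceeded.

This suggests the following problem. For a progressive set $A$ and an initial age $\theta\in[0,\infty]$, put $\Theta^A_t:=\theta+t$ while $A\cap[0,t]$ is Lebesgue null. Afterwards put $\Theta^A_t:=\inf\{w>0:|A\cap[t-w,t]|>0\}$. Define
$$V(z,\theta):=\sup_A\ \mathbb E\int_0^\infty e^{-\rho t}\Big[(1-z\xi_t)^+\mathbf 1_A(t)+\lambda F(\Theta^A_t)\Big]dt.\tag{3.1}$$

Let $\mathcal B$ be the set of continuous nonincreasing functions $b:[0,\infty]\to(0,1)$ with $b\le1-\lambda F$. For $b\in\mathcal B$, define
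$$\tau_{z,\theta}:=\inf\{t>0:z\xi_t<b(\theta+t)\},\qquad p(z,\theta):=\lambda\,\mathbb E\int_{(\theta,\theta+\tau_{z,\theta}]}e^{-\rho(w-\theta)}\nu(dw).$$
The *switching rule* of $b$, started at $(z,\theta)$, is $A^*:=\bigcup_{n\ge1}(\tau_n,\zeta_n)$, where $\tau_1:=\tau_{z,\theta}$ and
$$\zeta_n:=\inf\{t\ge\tau_n:z\xi_t\ge b(0)\},\qquad \tau_{n+1}:=\inf\{t>\zeta_n:z\xi_t<b(t-\zeta_n)\}.\tag{3.2}$$

**Theorem 3.1.** *For each $\lambda\in(0,1)$, exactly one $b\in\mathcal B$ satisfies both*
$$\int_{b(\infty)}^{b(\theta)}\frac{1-z-\lambda}{z^{r_1+1}}\,dz=\int_{b(\theta)}^\infty\frac{\lambda-\lambda F(\theta)-p(z,\theta)}{z^{r_1+1}}\,dz\quad\text{for all }\theta\ge0\tag{3.3}$$
*and*
$$p(b(0),0)\ge1-b(0).\tag{3.4}$$
*Its switching rule attains the supremum in (3.1), and*
$$V(z,\theta)=\mathbb E\int_0^\infty e^{-\rho t}\Big[(1-z\xi_t)\mathbf 1_{\{z\xi_t<b(\theta+t)\}}+\lambda F(\theta+t)\mathbf 1_{\{z\xi_t\ge b(\theta+t)\}}\Big]dt.\tag{3.5}$$
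*Moreover, $b(0)\ge1-\lambda$, $b(\infty)\ge(1-\lambda)(1-1/r_1)$, and*
$$\tau_{b(0),0}>0\ \text{ a.s.},\qquad \lim_{\theta\downarrow0}\frac{b(0)-b(\theta)}{\sqrt\theta}=\infty .\tag{3.6}$$

Equation (3.3) is the heat balance of a Stefan problem, whose weak form is (5.9) below. As $\theta$ runs backwards, $p$ solves a heat equation above the front $b$. The front absorbs $p$, with latent heat $1-b-\lambda F$, and advances into the region where $p>0$. This is the supercooled case. Condition (3.4) says that at age zero the value of $p$ at the front has reached the latent heat. It is the analogue of the blow-up criterion in Delarue et al. [5], although we use no result from that theory.

### 3.2 The solution for gain–loss utility

The utility $u(c)-\lambda u(h)=(1-\lambda)u(c)-\lambda(u(h)-u(c))$ has the linear gain–loss form of Kőszegi and Rabin [15]. We set $U(0,h)=-\infty$ if $u(0+)=-\infty$.

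**Assumption (G).** $U(c,h)=u(c)-\lambda u(h)$ with $0<\lambda<1$. The function $u\in C^1(0,\infty)$ is increasing and strictly concave, with $u(0):=u(0+)$ and $u'(\infty)=0$. Let $I$ be the inverse of $u'$, extended by zero on $[u'(0+),\infty)$. For every $y>0$,
$$\mathbb E\int_0^\infty e^{-\rho t}\big(|u(I(y\xi_t))|+\xi_tI(y\xi_t)\big)dt<\infty .$$

This covers exponential $u$ with nonnegative consumption, and power $u$ when the Merton problem is well posed. It also covers $u=\ln$, which gives $\ln(c/h^\lambda)$, the logarithmic case of the utility in [10].

A *chain ending at* $t\ge0$ is a finite sequence $-\infty\le t_0<0\le t_1<\dots<t_n=t$. With the convention $c_{-\infty}:=\infty$ and the curve $b$ of Theorem 3.1, define
$$c^y_t:=\sup_{\text{chains ending at }t}\ \min\Big\{c_{t_0},\ \min_{1\le i\le n}I\Big(\frac{y\,\xi_{t_i}}{b(t_i-t_{i-1})}\Big)\Big\}.\tag{3.7}$$

**Theorem 3.2 (Verification Theorem).** *Under (G), there is $y^*>0$ with $K(c^{y^*})=x$, and $c^*:=c^{y^*}$ is the unique optimal plan. Its paths on $[0,\infty)$ are continuous and have finite variation on bounded intervals.*

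Thus a level is exceeded today exactly when it can be carried forward through a sequence of dates at which consumption is cheap. The longer the gap between two dates, the cheaper consumption must be at the second.

**Corollary 3.3.** *Under (G), let $Z^a_t:=y^*\xi_t/u'(a)$, and let $\Theta_t(a)$ be the ages under $c^*$. The optimal wealth and portfolio are, $dt\otimes d\mathbb P$-a.e.,*
$$X^*_t=-\int_0^\infty V_z\big(Z^a_t,\Theta_t(a)\big)\,da,\qquad \pi^*_t=\frac{\mu-r}{\sigma^2}\int_0^\infty Z^a_t\,V_{zz}\big(Z^a_t,\Theta_t(a)\big)\,da>0 .$$

### 3.3 Nonseparable utility

When $U$ is not separable, the levels interact and we have no formula like (3.7). Finite variation nevertheless persists.

**Assumption (U).** $U\in C^1([0,\infty)^2)$ and $U_c>0>U_h$. The marginal utility $U_c$ is nonincreasing in $c$ and nondecreasing in $h$. The function $\varphi(h):=U(h,h)$ satisfies $\limsup_{h\to\infty}\varphi'(h)\le0$.

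Joint concavity of $U$ is not assumed.

**Theorem 3.4.** *Under (U), every optimal plan agrees a.e. with a right-continuous adapted process of finite variation on bounded intervals.*

**Corollary 3.5.** *Let $U(c,h)=\Phi(c-\lambda h)$ with $0<\lambda<1$, where $\Phi\in C^1(\mathbb R)$ is increasing, strictly concave and bounded above. Then there is a unique optimal plan, and it has finite variation on bounded intervals. This applies to the utility $\Phi(z)=-e^{-\beta z}/\beta$, $\beta>0$, of [7].*

### 3.4 Comparison with Some Related Works

Under permanent memory, exponential utility gives $c_t=\lambda H_t-\beta^{-1}\ln(y\xi_t)$ whenever consumption lies strictly between its floor and the peak. This holds both in [7] and in [14]. With forgetting, that regime disappears. Lemma 5.6 shows that marginal utility strictly exceeds $y\xi_t$ at almost every time when consumption is positive.

A process of finite variation has zero quadratic covariation with the stock. The investor of Corollary 3.3 therefore always holds the stock, while her instantaneous consumption beta is zero. This is a statement about individual choice at given prices, and we make no claim about equilibrium.

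The decomposition of a control problem by levels goes back to Karatzas and Shreve [13], and to Guo and Tomecek [11] for switching. It is used for permanent spending standards by Kim and Wong [14] and Jeon [12]. Identity (2.1) is a one-sided version of the coarea formula for oscillation functionals in Chambolle et al. [1]. The new ingredients here are the age variable, the blow-up of the boundary, and the comparison that carries the blow-up over to nonseparable utilities.

Theorem 3.4 does not cover the power ratio utility of [10], which is singular at zero consumption. We leave that case open.

## 4 Sensitivity Analysis

**Proposition 4.1.** *Let $\nu=\delta_T$, and fix the other parameters. Then $b$ is constant on $[T,\infty]$.*

*(i) As $T\downarrow0$,*
$$\ln\frac{b(0)}{1-\lambda}\ \sim\ \ln\frac{1-\lambda}{b(T)}\ \sim\ \Big(\frac{3\kappa^2\lambda T}{4(1-\lambda)}\Big)^{1/3}.$$

*(ii) As $T\to\infty$, $b(\theta)\to1$ for each fixed $\theta<\infty$, and $b(T)$ tends to the unique root in $(0,1)$ of $z^{r_1}-r_1z+(r_1-1)(1-\lambda)=0$.*

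A short memory therefore acts like a small switching cost, with the cube-root law of Dixit [8]. Its effect is large. For $\kappa=0.2$ and $\lambda=0.5$, as in [7], and a memory of one month, the leading term in (i) is about $0.14$.

In (ii), the prices at which a recently used level is dropped and resumed both tend to its marginal utility. The static first order condition returns only in this limit.

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 3.1

In this subsection $x$ denotes $\ln z$, and $p$ and $\tau$ are regarded as functions of $x$. Put
$$v(x,\theta):=V(e^x,\theta),\qquad v_0:=v(\cdot,0),\qquad D:=v-v_0,\qquad g(x):=(1-e^x)^+ .$$
The process $L_t:=x+\ln\xi_t$ has drift $\gamma:=\rho-r-\kappa^2/2$. Its discounted semigroup $Q_t\phi(x):=e^{-\rho t}\mathbb E\phi(L_t)$ has generator
$$\mathcal G:=\tfrac{\kappa^2}{2}\partial_{xx}+\gamma\partial_x-\rho .$$
Differential equations are understood in the sense of distributions. Define
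$$B(\theta):=\sup\{x:D(x,\theta')=0\text{ for some }\theta'>\theta\}\in[-\infty,\infty].$$
This function is nonincreasing and right-continuous. We will show that $b=e^B$ is the required curve. Until the uniqueness argument, $\tau_{x,\theta}$ and $p$ refer to this curve.

**Lemma 5.1.** *The function $v$ is bounded and Lipschitz, $v_{xx}$ is bounded, and $D$ is nondecreasing in both variables. The distribution $f:=-\mathcal Gv_0$ is a bounded function with $f\ge g$, and $f=g$ on $(-\infty,B(0))$. Moreover,*
$$-(v_\theta+\mathcal Gv)=\psi:=g(x)\mathbf 1_{\{x<B(\theta)\}}+\lambda F(\theta)\mathbf 1_{\{x\ge B(\theta)\}}\ \ge\ \lambda F(\theta).\tag{5.1}$$

*Proof.* *Step 1: monotonicity.* The reward of a fixed set $A$ is bounded, $1/\rho$-Lipschitz in $x$ and convex in $e^x$. It is nondecreasing and $\lambda$-Lipschitz in $\theta$. The supremum $v$ inherits these properties. In particular $v_{xx}\ge v_x\ge-1/\rho$.

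For the monotonicity of $D$ in $x$ we use a lattice argument, as in Topkis [20]. Let $x<x'$. Take a set $A$ for $(x,\theta)$ and a set $A'$ for $(x',0)$. Replace them by $A\cup A'$ for $(x,0)$ and $A\cap A'$ for $(x',\theta)$. The age of the union is the minimum of the two original ages, and the age of the intersection is at least their maximum. Since $g$ is nonincreasing, the total reward does not fall. Hence $D(x',\theta)\ge D(x,\theta)$.

It follows that $D=0$ on the relatively open set $\{x<B(\theta)\}$, and that $D>0$ a.e. on its complement.

*Step 2: discretization.* Let $\Delta=2^{-n}$. Let $v_n$ be the value when $A$ is a union of intervals $(j\Delta,(j+1)\Delta]$, each chosen at its left endpoint. This is a discounted Markov decision problem with two actions. It has an optimal policy, and $v_n$ is the unique bounded solution of
$$v_n(\cdot,\theta)=\max\Big\{\int_0^\Delta Q_tg\,dt+Q_\Delta v_n(\cdot,0),\ \ \lambda\int_0^\Delta e^{-\rho t}F(\theta+t)\,dt+Q_\Delta v_n(\cdot,\theta+\Delta)\Big\}.\tag{5.2}$$

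Given any $A$, let $A_n$ contain a grid interval exactly when $A$ has positive measure in the preceding one. Almost every point of $A$ lies in $A_n$ for large $n$, and $\Theta^{A_n}\ge\Theta^A-2\Delta$. Also, $\Theta^A_t$ is an atom of $\nu$ for only countably many $t$. Fatou's lemma gives $v_n\uparrow v$. The convergence is locally uniform, because the $v_n$ have common Lipschitz constants.

Subtract $v_n$ in (5.2), divide by $\Delta$, and integrate against a test function. In the limit we obtain $f\ge g$ and $v_\theta+\mathcal Gv+\lambda F\le0$. The second inequality and Step 1 show that $v_{xx}$ is bounded.

On a compact subset of $\{D>0\}$, we have $v_n(x,\theta)>v_n(x,0)$ for large $n$, so the second entry of (5.2) is the maximum. Hence $v_\theta+\mathcal Gv+\lambda F=0$ on $\{D>0\}$.

*Step 3: the equation at age zero.* Put $D_n:=v_n-v_n(\cdot,0)$, so that $0\le D_n(\cdot,\Delta)\le\lambda\Delta$. By (5.2),
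$$v_n(\cdot,0)-Q_\Delta v_n(\cdot,0)\le\int_0^\Delta Q_tg\,dt+\lambda\Delta F(\Delta)+Q_\Delta D_n(\cdot,\Delta).$$
Thus $f\le g+\lambda$. To get $f=g$ below $B(0)$, it suffices to show that $D_n(x,\Delta)/\Delta\to0$ whenever $D(x,\theta)=0$ for some $\theta>0$.

Take an optimal set for $v_n(x,\Delta)$, and let $s_n$ be its infimum. Using the same set with initial ages $0$ and $\theta$ gives
$$D_n(x,\Delta)\le\lambda\Delta\,\mathbb EF(s_n+\Delta),$$
$$\lambda\,\mathbb E\int_0^{s_n}e^{-\rho t}\big(F(\theta+t)-F(t)\big)dt\le D_n(x,\theta)+\lambda\Delta\longrightarrow0 .$$
Let $t_*:=(\min\operatorname{supp}\nu-\theta)^+$. The last integrand is positive just to the right of $t_*$, so $(s_n-t_*)^+\to0$ in probability. Since $F(t_*+)=0$, we get $\mathbb EF(s_n+\Delta)\to0$, as required.

Finally, $v=v_0$ on $\{x<B(\theta)\}$, which completes (5.1). The inequality in (5.1) holds at every point because $F$ is right-continuous. ∎

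After mollification, Itô's formula gives, for every stopping time $\tau$,
$$\begin{aligned}v(x,\theta)&=\mathbb E\Big[\int_0^\tau e^{-\rho t}\psi(L_t,\theta+t)\,dt+e^{-\rho\tau}v(L_\tau,\theta+\tau)\Big],\\ v_0(x)&=\mathbb E\Big[\int_0^\tau e^{-\rho t}f(L_t)\,dt+e^{-\rho\tau}v_0(L_\tau)\Big].\end{aligned}\tag{5.3}$$
Subtracting yields
$$D(x,\theta)\ge\mathbb E\int_0^\tau e^{-\rho t}\big(\lambda F(\theta+t)-f(L_t)\big)dt,\quad\text{with equality for }\tau=\tau_{x,\theta}.\tag{5.4}$$

**Lemma 5.2.** *The function $B$ is continuous, $-\infty<B(\infty)\le B(0)\le0$, and $b=e^B$ satisfies (3.3) and (3.4). For every $\theta\ge0$,*
$$D(x,\theta)=\int_0^\theta p(x,s)\,ds,\qquad -\mathcal Gv(\cdot,\theta)=\mathcal E(\cdot,\theta),\quad\text{where }\mathcal E:=\psi+p.\tag{5.5}$$

*Proof.* Suppose that $B(\infty)=-\infty$. Then $\tau_{x,\theta}\to\infty$ as $\theta\to\infty$, and (5.4) gives $\mathbb E\int_0^\infty e^{-\rho t}(\lambda-g(L_t))dt\ge0$ for all $x$. This fails as $x\to-\infty$, because $\lambda<1$.

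Suppose next that $0<x<B(0)$. The exit time from $(0,B(0))$ is unbounded, and $f=0$ on this interval. Then (5.4) gives $D(x,\theta)>0$ for all $\theta>0$, contrary to the definition of $B(0)$. Hence $B(0)\le0$.

Fix $x$ and $\theta>0$, and put $\tau=\tau_{x,\theta}$. By (5.4), the function
$$s\mapsto D(x,s)-\lambda\,\mathbb E\int_0^\tau e^{-\rho t}F(s+t)\,dt$$
is minimal at $s=\theta$. The right derivative of the subtracted term at $\theta$ is $p(x,\theta)$. Its left derivative is the same expression with the interval $[\theta,\theta+\tau)$, which is at most $p(x,\theta)$ if $\nu(\{\theta\})=0$. Hence $D_\theta(x,\theta)=p(x,\theta)$ for a.e. $\theta$. This proves the first identity in (5.5), and the second for a.e. $\theta$.

If $x'\downarrow x$ and $\theta'\downarrow\theta$, then $\tau_{x',\theta'}\downarrow\tau_{x,\theta}$, so $p(x',\theta')\to p(x,\theta)$. By this right-continuity, the second identity extends to every $\theta\ge0$. Note also that $p$ is nondecreasing in $x$ and vanishes for $x<B(\theta)$.

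At $\theta=0$ we obtain $p(\cdot,0)=f\ge g$ a.e. above $B(0)$. Letting $x\downarrow B(0)$ gives (3.4).

If $B(\theta-)>B(\theta)$ for some $\theta>0$, then $v(\cdot,\theta)=v_0$ between these two values. There $p(\cdot,\theta)+\lambda F(\theta)=g$ a.e. The left side is nondecreasing and the right side is strictly decreasing, which is impossible. So $B$ is continuous.

The function $D(\cdot,\theta)$ is bounded and vanishes below $B(\infty)$, and the adjoint of $\mathcal G$ annihilates $e^{-r_1x}$. Therefore $\int_{B(\infty)}^\infty\mathcal E(x,\theta)e^{-r_1x}dx$ does not depend on $\theta$. Above the curve, $\lambda F\le\mathcal E\le\lambda$. Hence $\mathcal E(x,\theta)\to\lambda$ as $\theta\to\infty$ for $x>B(\infty)$, and (3.3) follows. ∎

By (5.5), $\mathcal GD=f-\lambda F-p$ above the curve. The function $D(\cdot,\theta)$ is $C^1$ and vanishes below the curve. Variation of constants gives, for $x\ge B(\theta)$,
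$$D(x,\theta)=\int_{B(\theta)}^xk(x-y)\big(f(y)-\lambda F(\theta)-p(y,\theta)\big)dy,\qquad k(y):=\frac{2(e^{r_1y}-e^{r_2y})}{\kappa^2(r_1-r_2)}.\tag{5.6}$$

The next lemma is the key step. It says that a level is given up while it still yields a strictly positive surplus.

**Lemma 5.3.** $B(0)<0$.

*Proof.* Suppose that $B(0)=0$, and put $\ell:=-B$. This function is bounded, continuous and nondecreasing, with $\ell(0)=0$. Choose $0<w_1<w_2$ with $\nu((w_1,w_2])>0$, and put
$$q(y):=\mathbb P(\tau_{y,0}\ge w_2).$$
Note that $q(1)>0$. Below, $s\le w_1$, and the constants implied by $\lesssim$ and $\gtrsim$ do not depend on $s$, $y$ or $y'$.

We have $p(y,s)\gtrsim\mathbb P(\tau_{y,s}\ge w_2)$. Require the path to reach $y'$ before $-\ell(s)$, and then apply the strong Markov property. Since $B$ is nonincreasing,
$$p(y,s)\gtrsim\frac{y+\ell(s)}{y'+\ell(s)}\,q(y')\qquad\text{for }-\ell(s)\le y\le y',\quad 0<y'\le1.\tag{5.7}$$

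*Step 1: $\ell(s)\gtrsim\sqrt s$.* Take $y'=1$ in (5.7). If $\ell(s)=0$ for some $s>0$, then (5.5) gives $D(y,s)\gtrsim sy$ on $(0,1)$. This is impossible, because $D(\cdot,s)$ is $C^1$ and vanishes on $(-\infty,0]$. Hence $R(s):=\int_0^s\ell>0$ for $s>0$.

By (5.5), (5.7) and (5.6), together with $f(y)=g(y)\le|y|$ for $y<0$,
$$R(s)\lesssim D(0,s)\lesssim\ell(s)^3=R'(s)^3 .$$
Integration gives $R(s)\gtrsim s^{3/2}$. Thus $\ell(s)\ge R(s)/s\gtrsim\sqrt s$.

*Step 2: an upper bound for $q$.* For small $s$, take $y'=\ell(s)$ in (5.7) and insert the bound in (5.6). For some constant $C$,
$$0\le D(0,s)\le C\ell(s)^3-C^{-1}\ell(s)^2\,q(\ell(s)).$$
Therefore
$$\liminf_{y\downarrow0}q(y)/y<\infty.\tag{5.8}$$

*Step 3: a lower bound for $q$.* Start $L$ at a small $y>0$. Put $\tau=\tau_{y,0}$, and let $T_0$ and $T_1$ be the hitting times of $0$ and $1$. Let $\mathsf s$ be an increasing scale function of $L$ with $\mathsf s(0)=0$. Optional stopping gives
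$$0<\mathsf s(y)=\mathsf s(1)\,\mathbb P(T_1<\tau)+\mathbb E\big[\mathsf s(-\ell(\tau));\ \tau<T_1\big].$$
Since $\ell$ is bounded, it follows that $\mathbb E\ell(\tau)\lesssim\mathbb P(T_1<\tau)$.

We also have $\tau\ge T_0$ and $q(y)\ge q(1)\mathbb P(T_1<\tau)$. The density of $T_0$ is
$$\frac{y}{\kappa\sqrt{2\pi s^3}}\,e^{-(y+\gamma s)^2/(2\kappa^2s)},$$
which is $\gtrsim ys^{-3/2}$ on $[y^2,w_1]$. By Step 1,
$$q(y)\gtrsim\mathbb E\ell(T_0)\gtrsim y\int_{y^2}^{w_1}\frac{ds}{s}=y\ln\frac{w_1}{y^2}.$$
This contradicts (5.8). ∎

*Proof of Theorem 3.1.* *Existence.* By Lemmas 5.1–5.3, $b=e^B$ belongs to $\mathcal B$ and satisfies (3.3) and (3.4). Formula (3.5) is (5.3) with $\tau=\infty$.

Since $p\le\lambda$, (3.4) gives $b(0)\ge1-\lambda$. Since $\mathcal E(x,0)\ge1-e^x$, (3.3) at $\theta=0$ gives
$$\int_{b(\infty)}^\infty(1-z-\lambda)z^{-r_1-1}dz\le0,$$
which is the stated bound on $b(\infty)$.

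By (3.4) and $b(0)<1$, the event $\{\tau_{B(0),0}>0\}$ has positive probability. By Blumenthal's law it has probability one. Hence, for $L_0=B(0)$,
$$\mathbb P(L_\theta<B(\theta))\le\mathbb P(\tau_{B(0),0}\le\theta)\to0\quad\text{as }\theta\downarrow0 .$$
This proves (3.6).

*Optimality.* By (3.6), $b(\theta)<b(0)$ for $\theta>0$. The times in (3.2) therefore satisfy $\tau_n<\zeta_n<\tau_{n+1}$ as long as they are finite. By the strong Markov property,
$$\mathbb Ee^{-\rho\zeta_{n+1}}\le\big(\mathbb Ee^{-\rho\tau_{B(0),0}}\big)^n,$$
which decays geometrically, uniformly in the starting point.

Apply the first formula of (5.3) on $[0,\tau_1]$ and on each $[\zeta_n,\tau_{n+1}]$. On these intervals $\psi=\lambda F$, and $v=v_0$ at their right endpoints. Apply the second formula on each $[\tau_n,\zeta_n]$, where $f=g$. Summing shows that $A^*$ has reward $v$. The same argument applies for $\theta=\infty$, since $v(\cdot,\theta)\to v(\cdot,\infty)$ uniformly.

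*Uniqueness.* Now let $b=e^B$ be any element of $\mathcal B$ satisfying (3.3) and (3.4). Define $p$, $\psi$ and $\mathcal E$ from this curve. We claim that
$$\mathcal E_\theta+\mathcal Gp=0\quad\text{on }\mathbb R\times(0,\infty).\tag{5.9}$$

By the Markov property,
$$0\le\lambda\int_{(\theta,\theta+t]}e^{-\rho(w-\theta)}\nu(dw)+Q_tp(\cdot,\theta+t)(x)-p(x,\theta)\le2\,\mathbb P(\tau_{x,\theta}\le t).$$
Divide by $t$ and let $t\downarrow0$. It follows that $p_\theta+\mathcal Gp+\lambda\,dx\,\nu(d\theta)$ is a nonnegative measure which vanishes above the curve. Each $\psi(x,\cdot)$ has variation at most $2$, so $\psi_\theta$ is also a measure. Below the curve, $p=0$ and $\mathcal E=g$.

The left side of (5.9) is therefore a signed Radon measure carried by the graph of $B$. By (3.3), it annihilates $e^{-r_1x}\phi(\theta)$ for every test function $\phi$. The graph projects homeomorphically onto the $\theta$-axis, so the measure is zero. This proves (5.9).

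Put $\tilde v(\cdot,\theta):=\int_0^\infty Q_t\mathcal E(\cdot,\theta)\,dt$, so that $-\mathcal G\tilde v=\mathcal E$. By (5.9) and right-continuity in $\theta$,
$$\tilde v(\cdot,\theta)-\tilde v(\cdot,0)=\int_0^\theta p(\cdot,s)\,ds .$$
Thus $\tilde v$ is bounded, continuous and nondecreasing in $\theta$, and it equals $\tilde v(\cdot,0)$ below the curve. It satisfies (5.3) with this $\psi$ and with $f=\mathcal E(\cdot,0)$. Here $\psi\ge\lambda F$ because $b\in\mathcal B$, and $f\ge g$ by (3.4).

Hence $\tilde v$ is a supersolution of (5.2), and $\tilde v\ge v$. The optimality argument above applies to $\tilde v$ and shows that it is the reward of a switching rule. So $\tilde v=v$, and $\psi$ agrees a.e. with the function in (5.1). Since $g>\lambda F$ strictly below any curve in $\mathcal B$, the two curves coincide. ∎

We record a consequence for later use.

**Lemma 5.4.** *Let $z=b(0)$ and $\tau=\inf\{t>0:z\xi_t<b(t)\}$. For every progressive set $A$ and every initial age $\theta$,*
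$$\mathbb E\int_0^\tau e^{-\rho t}\Big[(1-z\xi_t)\mathbf 1_A(t)-\lambda\big(F(\theta+t)-F(\Theta^A_t)\big)\Big]dt\le0 .$$

*Proof.* For $\theta=0$, compare the optimal set $A^*$ with $(A\cap[0,\tau])\cup A^*$. After $\tau$ the two sets and their ages agree, which gives the inequality. The difference $F(\theta+t)-F(\Theta^A_t)$ is nondecreasing in $\theta$, so the general case follows. ∎

### 5.2 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Fix $y>0$, and put $Y=y\xi$ and $Z^a=Y/u'(a)$.

*Step 1: continuity.* From (3.7),
$$I(Y_t/b(\infty))\le c^y_t\le I(Y_t).\tag{5.10}$$
Let $t<t'$. A chain ending at $t$ becomes one ending at $t'$ if its last point is moved to $t'$. A chain ending at $t'$ becomes one ending at $t$ if it is cut at its first point $t_j\ge t$, and that point is moved to $t$. Each operation alters one term of the minimum and possibly deletes others. Since $b$ is uniformly continuous and bounded away from zero, $c^y$ is continuous in $t$. It is also continuous in $y$.

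*Step 2: level sets.* Fix $a>0$, and consider the switching rule started at $(Z^a_0,\Theta_0(a))$. We claim that, almost surely,
$$\bigcup_n(\tau_n,\zeta_n)\subset\{t\ge0:c^y_t>a\}\subset\bigcup_n[\tau_n,\zeta_n).\tag{5.11}$$
We have $c^y_t>a$ exactly when some chain ending at $t$ is *good*, meaning that $c_{t_0}>a$ and $Z^a_{t_i}<b(t_i-t_{i-1})$ for all $i$. By lower semicontinuity of the history, $\Theta_0(a)=\inf\{-s:s<0,\ c_s>a\}$.

Let $t\in(\tau_n,\zeta_n)$ with $n\ge2$. There is $t'\in[\tau_n,t)$ with $Z^a_{t'}<b(t'-\zeta_{n-1})$. This inequality persists when $\zeta_{n-1}$ is replaced by a slightly earlier time. By induction, a good chain ends at that earlier time, and hence one ends at $t'$. For $n=1$, use a suitable $t_0$ in the same way. On $[t',t]$ the maximum of $Z^a$ is less than $b(0)$, so small steps extend the chain to $t$.

Conversely, suppose that $t_i$, $i\ge1$, is the first point of a good chain outside $\bigcup_n[\tau_n,\zeta_n)$. There are two cases.

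- If $t_i<\tau_1$, then $i=1$ and $Z^a_{t_1}<b(\Theta_0(a)+t_1)$. This contradicts the definition of $\tau_1$.
- If $t_i\in[\zeta_n,\tau_{n+1})$, then $t_{i-1}<\zeta_n$, so $Z^a_{t_i}<b(t_i-\zeta_n)$. This contradicts (3.2).

This proves (5.11).

The expected number of switches before a fixed time is bounded uniformly in $a$. By the coarea formula, $c^y\wedge N$ has integrable variation on bounded intervals for each $N$. Being continuous, $c^y$ has finite variation on bounded intervals.

*Step 3: integrability.* By (5.10) and (G), $K(c^y)$ is finite and $u(c^y)$ is integrable for $e^{-\rho t}dt\otimes d\mathbb P$. The peaks of $c^y$ are bounded by the larger of a constant and $I(y\min_{s\le t}\xi_s)$. For an independent exponential time $\mathbf e$ of rate $\rho$, and for $z\le1$, the strong Markov property gives
$$\mathbb P\Big(\min_{s\le\mathbf e}\xi_s\le z\Big)\,\mathbb P(\xi_{\mathbf e}\le1)=\mathbb P(\xi_{\mathbf e}\le z).$$
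So (G) also controls the utility of the peaks, and $J(c^y)$ is finite.

By (5.10), Fatou's lemma and dominated convergence, $y\mapsto K(c^y)$ is continuous, with limits $\infty$ at $0$ and $0$ at $\infty$. Hence $y^*$ exists.

*Step 4: optimality.* Let $\tilde u(y):=\sup_{c\ge0}\big((1-\lambda)u(c)-yc\big)$. The process $\tilde u(Y)$ is integrable by (G). For any plan and a.e. $t$, identity (2.1) gives
$$\begin{aligned}&\tilde u(Y_t)+Y_tc_t-\int U(c_t,H^w_t)\,\nu(dw)\\&\quad=\int_0^\infty u'(a)\Big[(1-\lambda-Z^a_t)^++\lambda-(1-Z^a_t)\mathbf 1_{\{c_t>a\}}-\lambda F(\Theta_t(a))\Big]da.\end{aligned}$$
The bracket is nonnegative, because $\Theta_t(a)=0$ when $c_t>a$. Tonelli's theorem therefore applies.

By Theorem 3.1 and (5.11), $c^y$ minimizes the expected discounted integral of the bracket for every $a$. Here we use that $Z^a<1$ on $\{c^y>a\}$. Thus $c^y$ maximizes $J-yK$ among plans of finite cost, and $c^{y^*}$ is optimal.

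If $c$ and $c'$ are both optimal, both maximize $J-y^*K$. Define $c''$ by $u(c'')=\frac12u(c)+\frac12u(c')$. A supremum is a convex functional, so $J(c'')\ge\frac12J(c)+\frac12J(c')$. Moreover $c''\le\frac12(c+c')$, strictly where $c\ne c'$. Hence $c=c'$ a.e. ∎

*Proof of Corollary 3.3.* Hold the optimal set $A^*$ fixed, and drop the positive part in (3.1). The reward is then an affine minorant of $V(\cdot,\theta)$ that touches it at the starting point. Hence
$$-V_z=\mathbb E\int_0^\infty M_t\mathbf 1_{A^*}(t)\,dt>0 .$$
By the Markov property, the wealth that finances the stream $\mathbf 1_{\{c^*>a\}}$ is $X^a_t=-V_z(Z^a_t,\Theta_t(a))$.

Above the curve, $v_x$ solves $(\partial_\theta+\mathcal G)v_x=0$ and is therefore smooth. For some constants $C_1$ and $C_2$,
$$V(z,0)=\frac1\rho-\frac zr+C_1z^{r_1}\quad(z<b(0)),\qquad V(z,\infty)=\frac\lambda\rho+C_2z^{r_2}\quad(z>b(\infty)).$$
The state spends almost all its time in these three regions. Itô's formula there identifies the portfolio of level $a$ as $\pi^a=\frac\kappa\sigma Z^aV_{zz}\ge0$.

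The processes $X^a$ and $\pi^a$ are bounded, by Lemma 5.1 and the first formula above. The stochastic Fubini theorem then gives the wealth and portfolio of $c^*\wedge n$ by integration over $a\le n$. The martingales $\mathbb E[\int_0^\infty M_s(c^*_s\wedge n)\,ds\mid\mathcal F_t]$ converge in $L^1$, so their integrands converge in measure. This yields both formulas.

Finally, $C_2>0$ because $V_z<0$, and all large levels have infinite age. Hence $\pi^*>0$. ∎

### 5.3 Proof of Theorem 3.4

Let $c$ be optimal. We may assume that it is not a.e. zero. For $n\ge2$ larger than the bound on the history, put
$$\eta_n:=n\wedge\inf\Big\{t\ge0:\int_0^t(c_s-n)^+ds>0\ \text{ or }\ \xi_t\notin(1/n,n)\Big\}.$$
These stopping times increase to infinity. A *variation* of $c$ is a plan with finite $J$ and $K$ that equals $c$ on $[0,t_0]$ for some constant $t_0>0$.

**Lemma 5.5.** *There is $y\ge0$ such that $c$ maximizes $J-yK$ among its variations.*

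*Proof.* Two variations that agree up to $t_0$ can be pasted along any event of the atomless $\sigma$-field $\mathcal F_{t_0}$. The range of a finite atomless $\mathbb R^2$-valued measure is convex, by Lyapunov's theorem [19, Theorem 5.5]. Hence the pairs $(J(\tilde c)-J(c),K(\tilde c)-K(c))$, taken over all variations $\tilde c$, form a convex set containing zero.

This set misses the open quadrant $\{(j,k):j>0,\ k<0\}$. So there are $y_0,y\ge0$, not both zero, with $y_0j\le yk$ on it. Setting $c$ to zero on $(t_0,\eta_n)$ changes the utility flow by a bounded amount. For small $t_0$ and large $n$ it strictly lowers $K$. Thus $y_0>0$, and we may take $y_0=1$. ∎

Write $Y=y\xi$, and fix $n$.

**Lemma 5.6.** *There is a constant $\alpha\in(0,1)$ such that, a.e. on $\{t<\eta_n,\ c_t>0\}$,*
$$Y_t\le\alpha\int U_c(c_t,H^w_t)\,\nu(dw).$$

*Proof.* The case $y=0$ is trivial, so let $y>0$. Choose $N\ge n$ such that
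$$\varphi'<y_1:=\frac{y(1-1/r_1)}{2n}\quad\text{on }[N,\infty).$$
Put $\delta:=\min_{[0,N]^2}|U_h|>0$. Let $b$ be the curve of Theorem 3.1 for the parameter $\lambda':=\min\{1/2,\ \delta/(2ny)\}$, and take $\alpha:=b(0)\in[1/2,1)$.

Fix $t>0$ and $a\in(0,n)$. Define
$$m:=\int U_c(a,H^w_t\vee a)\,\nu(dw),\qquad m':=Y_t/\alpha,\qquad \Gamma:=\{t<\eta_n,\ m'>m\}\in\mathcal F_t .$$
Put $Z_s:=Y_s/m'$ and $\tau:=\inf\{s>t:Z_s<b(s-t)\}$. Then $Z_t=b(0)$, so $\tau>t$ a.s. by (3.6). On $\Gamma$ we have $\lambda'm'\le\delta$, and $Y_s\ge m'b(\infty)\ge y_1$ for $s\in(t,\tau)$. We show that, on $\Gamma$, $c\le a$ a.e. in $(t,\tau)$.

*Step 1: a cap at $N$.* On $\Gamma$, replace $c$ by $c\wedge N$ in $(t,\tau)$. Where this lowers consumption, the utility flow falls by at most $\varphi(c_s)-\varphi(N)$, which is less than $Y_s(c_s-N)$. Elsewhere the peaks can only fall, so utility does not decrease. The new plan is admissible, so its value is finite and it is a variation. By Lemma 5.5, on $\Gamma$ we have $c\le N$ a.e. in $(t,\tau)$.

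*Step 2: a cap at $a$.* On $\Gamma$, replace $c$ by $c\wedge a$ in $(t,\tau)$. Call the resulting variation $\tilde c$, with peaks $\tilde H^w\le H^w$. For $s\in(t,\tau)$ we have $\tilde H^w_s\le H^w_t\vee a$. Lower first the peak and then consumption. By (U),
$$U(c_s,H^w_s)-U(\tilde c_s,\tilde H^w_s)\le U_c(a,H^w_t\vee a)\,(c_s-a)^+-\delta\,(H^w_s-\tilde H^w_s).$$
After $\tau$, the left side is nonpositive. Lemma 5.5 and $\lambda'm'\le\delta$ therefore give
$$\begin{aligned}&\mathbb E\Big[\mathbf 1_\Gamma\,(m'-m)\int_t^\tau e^{-\rho s}(c_s-a)^+ds\Big]\\&\quad\le\mathbb E\Big[\mathbf 1_\Gamma\, m'\int_t^\tau e^{-\rho s}\Big((1-Z_s)(c_s-a)^+-\lambda'\int(H^w_s-\tilde H^w_s)\,\nu(dw)\Big)ds\Big].\end{aligned}$$
By (2.1), the expression in the large parentheses equals
$$\int_a^N\Big[(1-Z_s)\mathbf 1_{\{c_s>a'\}}-\lambda'\Big(F\big(\Theta_t(a')+s-t\big)-F\big(\Theta_s(a')\big)\Big)\Big]da' .$$
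Apply Lemma 5.4 to each level $a'$, conditionally on $\mathcal F_t$. The right side of the inequality is then nonpositive. Hence, on $\Gamma$, $c\le a$ a.e. in $(t,\tau)$.

*Step 3: conclusion.* By Fubini's theorem, for a.e. $(t,\omega)$ the conclusion of Step 2 holds for all rational $a$ at once. For a.e. $t<\eta_n$ and every rational $a\in(0,c_t)$, the time $t$ is a density point of $\{c>a\}$. So $\Gamma$ cannot occur, which means that
$$Y_t\le\alpha\int U_c(a,H^w_t)\,\nu(dw).$$
Let $a\uparrow c_t$. ∎

*Proof of Theorem 3.4.* We postpone every decline of consumption by a time $\varepsilon\in(0,1)$. Put $\tilde c_t:=H^\varepsilon_t$ for $t\in(\varepsilon,\eta_n)$, and $\tilde c_t:=c_t$ otherwise. This is a variation. We will show that
$$G_\varepsilon:=\mathbb E\int_0^{\eta_n}e^{-\rho t}(H^\varepsilon_t-c_t)\,dt=O(\varepsilon).\tag{5.12}$$

Put $C_0:=\max_{[0,n]^2}|U_h|$ and
$$\Delta^w_t:=(H^{w+\varepsilon}_t\wedge n)-(H^w_t\wedge n),\qquad m_t:=\int U_c(H^\varepsilon_t,H^{w+\varepsilon}_t)\,\nu(dw).$$
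The new peaks satisfy $H^w\le\tilde H^w\le\min\{H^{w+\varepsilon},H^w\vee n\}$, and $\tilde H^w_t=H^w_t$ for $t\ge\eta_n+w$.

On $(\varepsilon,\eta_n)$, bound $\tilde H^w$ by $H^{w+\varepsilon}$ and use concavity in $c$. At other times the utility flow falls by at most $C_0\Delta^w_t$. Lemma 5.5 then yields
$$\mathbb E\int_{\varepsilon\wedge\eta_n}^{\eta_n}e^{-\rho t}(m_t-Y_t)(H^\varepsilon_t-c_t)\,dt\le C_0\int\mathbb E\int_0^{\eta_n+w}e^{-\rho t}\Delta^w_t\,dt\ \nu(dw).\tag{5.13}$$

*Step 1: the left side.* Let $t\in(\varepsilon,\eta_n)$ with $H^\varepsilon_t>0$. Choose times $s_j\in[t-\varepsilon,t]$ at which Lemma 5.6 holds and such that $c_{s_j}\to H^\varepsilon_t$. Since $H^w_{s_j}\le H^{w+\varepsilon}_t$, we obtain $\min_{[t-\varepsilon,t]}Y\le\alpha m_t$.

The event $\{\xi_t>\alpha^{-1/2}\min_{[t-\varepsilon,t]}\xi\}$ has probability $O(\varepsilon)$, uniformly in $t$. Outside it,
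$$m_t-Y_t\ge(1-\sqrt\alpha)\min_{[0,n]^2}U_c=:k_0>0 .$$
All terms are bounded before $\eta_n$. The left side of (5.13) is thus at least $k_0G_\varepsilon-O(\varepsilon)$.

*Step 2: the right side.* We have
$$\Delta^w_t=\int_0^n\mathbf 1_{\{w\le\Theta_t(a)<w+\varepsilon\}}\,da .$$
Suppose that the indicator equals one at two times $t<t'\le t+w$. Then $\Theta_{t'}(a)=\Theta_t(a)+t'-t$, so $t'-t<\varepsilon$. Hence the integral of $\Delta^w$ over any interval of length $w$ is at most $n\varepsilon$.

Also $H^{w+\varepsilon}_t=H^\varepsilon_{t-w}\vee H^w_t$, so $\Delta^w_t\le H^\varepsilon_{t-w}-c_{t-w}$ for a.e. $t>w$. Together these two bounds give
$$\mathbb E\int_0^{\eta_n+w}e^{-\rho t}\Delta^w_t\,dt\le\min\Big\{n\varepsilon+G_\varepsilon,\ \frac{n\varepsilon}{1-e^{-\rho w}}\Big\}.$$
Choose $w_0>0$ with $C_0F(w_0)\le k_0/2$. Use the first entry of the minimum for $w\le w_0$ and the second for $w>w_0$. The right side of (5.13) is then at most $k_0G_\varepsilon/2+O(\varepsilon)$. This proves (5.12).

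*Step 3: finite variation.* Put $\hat c:=c\,\mathbf 1_{(0,\eta_n)}$. Since $c_{t-\varepsilon}\le H^\varepsilon_t$ a.e., (5.12) gives
$$\mathbb E\int_{\mathbb R}|\hat c_{t-\varepsilon}-\hat c_t|\,dt=2\,\mathbb E\int_{\mathbb R}(\hat c_{t-\varepsilon}-\hat c_t)^+dt=O(\varepsilon).$$
By Fatou's lemma, almost every path of $\hat c$ has difference quotients bounded in $L^1$ along some sequence $\varepsilon\downarrow0$. Its distributional derivative is therefore a finite measure.

Let $n\to\infty$. The process $\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\int_t^{t+\varepsilon}c_s\,ds$ is the required version of $c$. ∎

### 5.4 Proof of Proposition 4.1

We use the notation of Section 5.1. For $\theta\ge T$, problem (3.1) does not depend on $\theta$, so $b$ is constant there.

(i) Put $x_*:=\ln(1-\lambda)$, $d:=x_*-B(T)\ge0$ and $d':=B(0)-x_*\ge0$. By (5.6),
$$D(x,T)=\int_{B(T)}^xk(x-y)\,(f(y)-\lambda)\,dy\le\lambda T.\tag{5.14}$$
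Here $k(s)=2s/\kappa^2+O(s^2)$ and $g(x_*+s)-\lambda=-(1-\lambda)s+O(s^2)$.

Taking $x=x_*$ gives $d=O(T^{1/3})$. The right side of (3.3) is nonnegative, so $d'=O(d)$. By (3.4), $0\le\lambda-f=O(T^{1/3})$ above $B(0)$.

Put $x_1:=B(0)+T^{2/5}$. A Gaussian tail bound gives $\lambda-p(x,\theta)=O(T)$, uniformly for $x\ge x_1$ and $\theta<T$. At $\theta=0$, the right side of (3.3) is therefore $O(T^{1/3+2/5})=o(T^{2/3})$. The left side is $\frac12(1-\lambda)^{1-r_1}(d^2-d'^2)+O(T)$. Hence $d-d'=o(T^{1/3})$.

By (5.5), $D(x_1,T)=\lambda T+O(T^2)$. Evaluating (5.14) at $x_1$ gives
$$\lambda T=\frac{2(1-\lambda)}{\kappa^2}\int_{-d}^d(d-s)(-s)\,ds+o(T)=\frac{4(1-\lambda)}{3\kappa^2}\,d^3+o(T).$$

(ii) For fixed $\theta$ we have $p(\cdot,\theta)\le e^{-\rho(T-\theta)}\to0$. So $b(0)\to1$ by (3.4). Since $b(T)$ stays away from zero, (3.3) becomes
$$\int_{b(T)}^{b(\theta)}(1-z)z^{-r_1-1}dz=\frac{\lambda}{r_1}\,b(T)^{-r_1}+o(1).$$
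At $\theta=0$, this shows that every limit point of $b(T)$ solves the stated equation. The left side of that equation is strictly decreasing on $[0,1]$ and changes sign, so the root is unique. Subtracting the identities at $0$ and at $\theta$ gives $b(\theta)\to1$. ∎

## Appendix A: Proof of Corollary 3.5

Assumption (U) is immediate. By Theorem 3.4, only existence and uniqueness remain.

The functional $J$ is concave, because $H^w_t$ is convex in $c$. It is bounded above, and $J(0)$ is finite. Every sequence of nonnegative measurable functions on a finite measure space has forward convex combinations that converge a.e. in $[0,\infty]$; see Delbaen and Schachermayer [6, Lemma A1.1]. So there is a maximizing sequence $c^j$ converging a.e. to a progressive process $c$.

Fatou's lemma gives $K(c)\le x$. Since $H^w_t(c)\le\liminf_jH^w_t(c^j)$, it also gives $J(c)\ge\lim_jJ(c^j)$. As $\Phi(-\infty)=-\infty$, the peaks of $c$ are finite a.e. Thus $c$ is locally essentially bounded, and it is optimal.

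Let $c'$ be another optimal plan. Apply the strict concavity of $\Phi$ to the midpoint of $c$ and $c'$. This gives $c_t-\lambda H^w_t(c)=c'_t-\lambda H^w_t(c')$ for a.e. $(t,w,\omega)$. The two plans share their history, so for every $t$,
$$\operatorname*{ess\,sup}_{[0,t]}|c-c'|\le\lambda\operatorname*{ess\,sup}_{[0,t]}|c-c'|<\infty .$$
Since $\lambda<1$, we conclude that $c=c'$. ∎
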